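# Sharp Smoothness and Decay Conditions for Invariant Positive Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel that is a difference of two positive definite kernels can be used for learning in a reproducing kernel Krein space. Da Costa, Mostajeran, Ortega and Said showed that an invariant kernel on a homogeneous space of a unimodular Lie group is a difference of invariant positive definite kernels when all its iterated Laplacians are square integrable. We determine exactly which Besov conditions give this conclusion, for every connected Lie group, unimodular or not, and every compact isotropy group. We then prove a converse for individual kernels. On a symmetric space of non-compact type, a function of the distance with such a decomposition must, up to a constant, lie in $L^p$ for all $p>2$. The only exceptions are the spaces of rank one and four spaces of rank two, where the converse fails. Outside these exceptions, we obtain the exact parameter ranges for the geodesic Laplace, powered exponential and Matérn kernels.

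## 1. Introduction

The simplest kernels on a curved data space are functions of the geodesic distance, and they often fail to be positive definite (PD) (Feragen et al., 2015; Da Costa et al., 2025; Li, 2026). They remain usable if they are differences of PD kernels, since they then reproduce a Krein space in which a representer theorem holds (Schwartz, 1964; Ong et al., 2004).

Da Costa et al. (2023, Section 5.1) gave a criterion for this on $X=G/H$, where $G$ is a connected unimodular Lie group and $H$ is compact. If $f$ is smooth and $H$-invariant, and $\Delta^kf\in L^2(X)$ for every $k\ge0$, then $f$ belongs to the span $B_{\mathbb C}(H\backslash G/H)$ of the continuous PD functions. Their proof rests on the Bernstein theorem of Gaudry et al. (1990) for unimodular groups. They note that a finite number of derivatives, depending on $\dim G$, is enough. Embeddings of the Besov space $B^{n/2}_{2,1}$, with $n=\dim X$, are known on $\mathbb R^n$ (Herz, 1968) and on compact homogeneous spaces (Nursultanov et al., 2014).

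We ask how much of the hypothesis is needed. The answer has three parts.

1. *We find the exact range of the criterion.* Without assuming unimodularity, we characterize the Besov spaces whose $H$-invariant elements all lie in $B_{\mathbb C}(H\backslash G/H)$. The critical smoothness for $L^2$ conditions is $n/2$. On no non-compact $X$ can $L^2$ be replaced by $L^p$ with $p>2$, however many derivatives are assumed.

2. *We show that decay is necessary kernel by kernel.* PD functions on a semisimple group can be far from square integrable, because of the complementary series. We prove that non-constant functions of the distance cannot make use of these representations, unless the space has rank one or root system $A_2$. In those cases they can.

3. *We settle the standard families of kernels.* For example, on the $m\times m$ positive definite matrices of determinant one, $m\ge4$, the kernel $e^{-ad}$ is a difference of invariant PD kernels if and only if $a^2\ge m(m^2-1)/48$.

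**Paper organization and contributions:** Section 2 fixes the function spaces. Section 3 proves the characterization of Besov conditions, Theorem 3. Its sufficiency part adapts the heat semigroup approach of Gaudry et al. (1990), working on $X$ instead of $G$. Most of the work lies in necessity, where the counterexamples must be bi-invariant on an arbitrary group. Section 4 proves the converse, Theorem 10, and derives the parameter ranges in Corollary 16. Four longer arguments are placed in Appendices A–D.

## 2. Invariant Kernels and Function Spaces

Throughout, $G$ is a connected Lie group, $H$ is a compact subgroup, and $X=G/H$ has dimension $n\geq1$ and a $G$-invariant Riemannian metric. We write $o=eH$, $d$ for the distance, $|x|=d(o,x)$, and $\Delta$ for the Laplace–Beltrami operator. Positive constants $c,C,M,\delta$ may change from line to line.

### 2.1 Invariant positive decompositions

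We identify functions on $H\backslash G/H$ with $H$-invariant functions on $X$ and with bi-invariant functions on $G$. Such a function $f$ defines the invariant kernel $k_f(gH,g'H)=f(g^{-1}g')$.

**Definition 1.** The space $\mathcal B=B_{\mathbb C}(H\backslash G/H)$ is the complex span of the continuous $f$ for which $k_f$ is PD. An *invariant PD decomposition* of a kernel expresses it as a difference of two continuous invariant PD kernels.

Taking Hermitian parts shows that a Hermitian $k_f$ has an invariant PD decomposition exactly when $f\in\mathcal B$.

The Fourier–Stieltjes algebra $B_{\mathbb C}(G)$ consists of the coefficients $f=\langle\pi(\cdot)v,w\rangle$ of continuous unitary representations, with norm $\|f\|_{\mathcal B}=\inf\|v\|\|w\|$. Its closed subspace of bi-invariant elements is $\mathcal B$ (Da Costa et al., 2023, Section 5).

We use the following facts from Eymard (1964). The norm dominates the uniform norm, does not increase under restriction to a closed subgroup, and is preserved by lifting from a quotient group. On an Abelian group it is the total variation of the representing measure. Finally, $B_{\mathbb C}(G)$ is the dual of a $C^*$-algebra. It therefore has cotype 2 (Tomczak-Jaegermann, 1974), which gives
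$$
\Big(\sum_{i=1}^J\|f_i\|_{\mathcal B}^2\Big)^{1/2}\le C\max_{\pm}\Big\|\sum_{i=1}^J\pm f_i\Big\|_{\mathcal B}.\tag{1}
$$

### 2.2 Besov spaces

Let $P_t=e^{t\Delta}$ be the heat semigroup, which is contractive on every $L^p(X)$. We use the semigroup description of Besov spaces; see Triebel (1992) for background.

**Definition 2.** Let $s>0$ and $1\le p,q\le\infty$, and fix an integer $m>s/2$. The space $B^s_{p,q}(X)$ is defined by the norm
$$
\|f\|_{s,p,q}=\|f\|_p+\Big\|\big(2^{js/2}\|(I-P_{2^{-j}})^mf\|_p\big)_{j\ge1}\Big\|_{\ell^q}.
$$
Its subspace of $H$-invariant elements is denoted $B^s_{p,q}(X)^H$.

Our proofs work for every choice of $m$. For $u\in C_c^\infty(X)$ we have
$$\|(I-P_t)^mu\|_p\le\min\big(2^m\|u\|_p,\ t^m\|\Delta^mu\|_p\big).$$
Suppose that $u_j\in C_c^\infty(X)$, $j\ge0$, satisfy $\|u_j\|_p\le a_j$ and $\|\Delta^mu_j\|_p\le2^{jm}a_j$. Young's inequality for sequences then gives
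$$
\Big\|\sum_ju_j\Big\|_{s,p,q}\le C\big\|(2^{js/2}a_j)_j\big\|_{\ell^q}.\tag{2}
$$

We fix a real cutoff $\chi\in C_c^\infty(\mathbb R)$, equal to $1$ near $0$, such that $\chi(|x|^2)$ is supported inside the injectivity radius.

## 3. Invariant Positive Decompositions: Homogeneous Case

Our first main result is the following. The inclusion is understood up to equality almost everywhere.

**Theorem 3.** *We have $B^s_{p,q}(X)^H\subset B_{\mathbb C}(H\backslash G/H)$ if and only if both of the following hold:*

1. *$s>n/\min(p,2)$, or $s=n/\min(p,2)$ and $q=1$;*
2. *$p\le2$, or $X$ is compact.*

### 3.1 Sufficient conditions

**Proof of sufficiency.** If $X$ is compact and $p>2$, then $B^s_{p,q}\subset B^s_{2,q}$. So assume $p\le2$.

Let $p_t$ be the heat kernel. By homogeneity, the Cauchy–Schwarz inequality and the local heat asymptotics,
$$p_t(x,y)\le p_t(o,o)\le Ct^{-n/2}\qquad(t\le2).$$
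Thus $\|p_t(o,\cdot)\|_2\le Ct^{-n/4}$ for $t\le 1$, and interpolation gives $\|P_t\|_{p\to2}\le Ct^{n/4-n/(2p)}$.

The representation $\pi(g)v=v(g^{-1}\cdot)$ on $L^2(X)$ is unitary, whether or not $G$ is unimodular. For $v\in L^2(X)$,
$$P_tv(go)=\langle\pi(g)p_t(o,\cdot),\bar v\rangle.$$
Writing $P_tu=P_{t/2}P_{t/2}u$, we obtain
$$
\|P_tu\|_{\mathcal B}\le Ct^{-n/(2p)}\|u\|_p\qquad(0<t\le1).\tag{3}
$$

Put $R_t=I-(I-P_t)^m$. Then $R_tf\to f$ in $L^p$ as $t\to0$, and
$$R_t-R_{2t}=\big[(I+P_t)^m-I\big](I-P_t)^m.$$
Both $R_t$ and the bracket are polynomials in $P_t$ without constant term. Hence (3) gives
$$
\|R_1f\|_{\mathcal B}+\sum_{j\ge1}\|(R_{2^{-j}}-R_{2^{1-j}})f\|_{\mathcal B}
\le C\|f\|_p+C\sum_{j\ge1}2^{jn/(2p)}\|(I-P_{2^{-j}})^mf\|_p .
$$
The right side is finite under condition 1. The telescoping series therefore converges in $\mathcal B$, and its sum is $f$. ∎

**Corollary 4.** *If $f$ is continuous and $H$-invariant, and $\Delta^kf\in L^2(X)$ in the sense of distributions for $0\le k\le\lfloor n/4\rfloor+1$, then $f\in\mathcal B$.*

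**Proof.** Let $m=\lfloor n/4\rfloor+1$. Since $X$ is complete, $\Delta$ is essentially self-adjoint, so $f$ lies in the domain of $\Delta^m$. Thus $\|(I-P_t)^mf\|_2=O(t^m)$ and $f\in B^{n/2}_{2,1}$. ∎

### 3.2 Necessity of smoothness

Below the critical smoothness, even non-invariant decompositions can fail to exist. As in the classical examples on the circle, we use rapidly oscillating functions.

**Proposition 5.** *Let $q>1$. There is a real, continuous, compactly supported function $f$ of $|x|$ which lies in $B^{n/2}_{p,q}(X)$ for all $p$, and for which $k_f$ is not a difference of continuous PD kernels.*

**Proof.** Put $\tau_j=2^{j/2}$ and
$$u_j(x)=\tau_j^{-n/2}\chi(|x|^2)\cos(\tau_j|x|^2).$$
For $(c_j)\in\ell^q$, the series $f=\sum c_ju_j$ converges uniformly, and $f\in B^{n/2}_{p,q}$ by (2).

Choose a non-zero real $b\in C_c^\infty(X)$ with very small support. On $\operatorname{supp}b\times\operatorname{supp}b$ we then have $\chi(d^2)=1$, and $d^2$ is smooth with non-degenerate mixed Hessian. By Hörmander (1973), the operator on $L^2(X)$ with kernel $b(x)b(y)e^{i\tau d(x,y)^2}$ has norm $O(|\tau|^{-n/2})$.

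Let $S_j$ be the operator with kernel $b(x)b(y)k_{u_j}(x,y)$. The preceding bound and the identity $2\cos^2\theta=1+\cos2\theta$ give, for large $j$,
$$\|S_j\|_{\rm op}\le C\tau_j^{-n},\qquad \|S_j\|_{\rm HS}^2\ge c\tau_j^{-n}.$$
The trace norms therefore satisfy $\|S_j\|_{\rm tr}\ge\|S_j\|_{\rm HS}^2/\|S_j\|_{\rm op}\ge c_0>0$.

For every trace class operator $S$, we claim that
$$\liminf_j\|S+S_j\|_{\rm tr}\ge\|S\|_{\rm tr}+c_0.$$
By density we may assume $S=\Pi S\Pi$ for an orthogonal projection $\Pi$ of finite rank. Let $S_j'=(I-\Pi)S_j(I-\Pi)$. The operators $S_j-S_j'$ have bounded rank and tend to zero in operator norm, hence in trace norm. Also $\|S+S_j'\|_{\rm tr}=\|S\|_{\rm tr}+\|S_j'\|_{\rm tr}$. This proves the claim.

We can thus choose $j_1<j_2<\cdots$ with $\|\sum_{i\le J}S_{j_i}\|_{\rm tr}\ge c_0J/2$ for all $J$. If $\sum c_jS_j$ were trace class for every real $(c_j)\in\ell^q$, the closed graph theorem would bound these norms by $CJ^{1/q}$. So for some $(c_j)$, the kernel $b(x)b(y)k_f(x,y)$ is not trace class. By Mercer's theorem, it would be trace class if $k_f$ were a difference of continuous PD kernels. ∎

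**Proof of the necessity of condition 1.** For $p\ge2$, use Proposition 5, noting that its function also lies in $B^s_{p,1}$ for every $s<n/2$.

Let $p<2$. An inclusion in $\mathcal B$ is bounded, by the closed graph theorem. The function $f_J=\sum_{j=J+1}^{2J}\chi(2^j|x|^2)$ satisfies $\|f_J\|_{\mathcal B}\ge f_J(o)=J$. If condition 1 fails, then (2) with $a_j=C2^{-jn/(2p)}$ gives $\|f_J\|_{s,p,q}=o(J)$, a contradiction. ∎

### 3.3 Necessity of decay

Translating a bump function destroys its $H$-invariance. Averaging it over $H$ restores invariance but spreads it over an orbit that may be large. The next lemma, proved in Appendix A, controls this effect on every group.

**Lemma 6.** *If $X$ is non-compact, there are $u_i\in C_c^\infty(X)^H$, with disjoint supports escaping to infinity, such that*
$$\|u_i\|_{\mathcal B}\ge1,\qquad \sup_i\|\Delta^ku_i\|_p<\infty\quad(k\ge0,\ 2\le p\le\infty).$$

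**Proposition 7.** *If $X$ is non-compact, there is a smooth $H$-invariant $f\notin\mathcal B$ such that, for all $p>2$, every $\Delta^kf$ lies in $L^p$ and $f$ lies in every $B^s_{p,q}$.*

**Proof.** Let $(c_i)$ belong to the Fréchet space $\bigcap_{p>2}\ell^p$. By disjointness of the supports, $\sum c_i\Delta^ku_i$ converges in $L^p$ for all $k$ and all $p>2$. By (2), applied to a single function, $f=\sum c_iu_i$ then converges in every $B^s_{p,q}$ with $p>2$.

If every such $f$ belonged to $\mathcal B$, the closed graph theorem would give $\|f\|_{\mathcal B}\le C\|(c_i)\|_{\ell^p}$ for some $p>2$. By (1), this implies $J^{1/2}\le CJ^{1/p}$ for all $J$, which is false. ∎

This proves the necessity of condition 2 and completes the proof of Theorem 3.

**Remark 8.** Like the theorem it extends, Theorem 3 concerns all functions on $H\backslash G/H$. We do not claim that the function in Proposition 7 is Hermitian.

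## 4. Invariant Positive Decompositions: Symmetric Case

Theorem 3 is optimal as a statement about function spaces, but a particular kernel might still be decomposable despite slow decay. We now examine this possibility for *isotropic* functions, those of the form $f(x)=\Phi(|x|)$.

In this section $G$ is non-compact and semisimple, with finite centre and no compact factors, and $H$ is a maximal compact subgroup.

### 4.1 Spherical functions

Let $\mathfrak a$ be a Cartan subspace, of dimension $\ell$, identified with its dual by the metric. Let $\mathfrak a^+$ be an open Weyl chamber, $W$ the Weyl group, and $w_0$ its longest element. Write $\rho=\frac12\sum_{\alpha>0}m_\alpha\alpha$ and $\hat\rho=\rho/|\rho|$, and let $N$ be the number of indivisible positive roots. The inner product is extended bilinearly to $\mathfrak a_{\mathbb C}$.

We abbreviate $f(\exp Y)$ to $f(Y)$. After rescaling the volume by a constant,
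$$
\int_Xf=\int_{\mathfrak a^+}f(Y)D(Y)\,dY,\qquad D(Y)=e^{2\langle\rho,Y\rangle}\prod_{\alpha>0}\big(1-e^{-2\langle\alpha,Y\rangle}\big)^{m_\alpha}.
$$

Let $\varphi_\lambda$, $\lambda\in\mathfrak a_{\mathbb C}$, be the spherical functions, parametrized so that $\Delta\varphi_\lambda=(\langle\lambda,\lambda\rangle-|\rho|^2)\varphi_\lambda$ and $\varphi_\rho=1$. We use the following results. For (S1)–(S4) see Helgason (2000, Chapter IV) and Gangolli and Varadarajan (1988), and for the lower bound in (S1) see Narayanan et al. (2014).

**(S1)** The function $\varphi_\lambda(g)$ is entire and $W$-invariant in $\lambda$. It satisfies $|\varphi_\lambda|\le\varphi_{\operatorname{Re}\lambda}$, $\varphi_\lambda(g^{-1})=\varphi_{-\lambda}(g)$, and the product formula $\int_H\varphi_\lambda(ghg')\,dh=\varphi_\lambda(g)\varphi_\lambda(g')$. For $\mu,Y\in\overline{\mathfrak a^+}$,
$$c_\mu e^{\langle\mu-\rho,Y\rangle}\le\varphi_\mu(Y)\le C(1+|Y|)^Ne^{\langle\mu-\rho,Y\rangle}.$$

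**(S2)** The reciprocal of Harish-Chandra's function $\mathbf c$ is holomorphic near $\{\operatorname{Re}\lambda\in\overline{\mathfrak a^+}\}$ and polynomially bounded on this set. For $\xi\in\mathfrak a$, the function $|\mathbf c(i\xi)|^2=\mathbf c(i\xi)\mathbf c(-i\xi)$ is $W$-invariant. Near $0$, $1/\mathbf c(i\xi)$ is a smooth non-vanishing multiple of $\varpi(\xi)=\prod\langle\alpha,\xi\rangle$, the product over indivisible positive roots. If $\operatorname{Re}\lambda$ and $Y$ lie in $\mathfrak a^+$, then
$$\lim_{t\to\infty}e^{t\langle\rho-\lambda,Y\rangle}\varphi_\lambda(tY)=\mathbf c(\lambda)\ne0.$$

**(S3)** (Harish-Chandra's expansion with Gangolli's estimates.) For $Y$ in a fixed closed cone in $\mathfrak a^+\cup\{0\}$ with $|Y|\ge1$, and all regular $\xi\in\mathfrak a$,
$$\Big|e^{\langle\rho,Y\rangle}\varphi_{i\xi}(Y)-\sum_{w\in W}\mathbf c(iw\xi)e^{i\langle w\xi,Y\rangle}\Big|\le C|\mathbf c(i\xi)|e^{-\delta|Y|}.$$

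**(S4)** The transform $\hat u(\lambda)=\int_Xu\varphi_{-\lambda}$ has Plancherel measure $|\mathbf c(i\xi)|^{-2}d\xi$, for a suitable multiple $d\xi$ of Lebesgue measure. For continuous integrable $u$,
$$u=\int_{\mathfrak a}\hat u(i\xi)\varphi_{i\xi}|\mathbf c(i\xi)|^{-2}d\xi$$
whenever $\hat u$ is integrable for this measure. Smooth functions supported in $\{|x|\le R\}$ correspond exactly to $W$-invariant Paley–Wiener functions of exponential type $R$. Each $W$-invariant Schwartz function of $\xi$ is the transform of some $u$ with $|u|\le C_M(1+|x|)^{-M}\varphi_0$ for all $M$.

**(S5)** (Bochner–Godement theorem; see Wolf, 2007.) Let $\Lambda\subset\mathfrak a_{\mathbb C}/W$ consist of the $\lambda$ for which $\varphi_\lambda$ is PD. It contains $i\mathfrak a/W$. The elements of $\mathcal B$ are the integrals $f=\int_\Lambda\varphi_\lambda\,d\sigma_f(\lambda)$ against finite complex measures. The measure is unique, and $\|f\|_{\mathcal B}=\|\sigma_f\|$.

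We represent points of $\Lambda$ by parameters with $\operatorname{Re}\lambda\in\overline{\mathfrak a^+}$.

### 4.2 Necessary conditions for isotropic kernels

**Definition 9.** We call $X$ *exceptional* if it has rank one or root system $A_2$. The spaces of the second kind are $SL(3,\mathbb R)/SO(3)$, $SL(3,\mathbb C)/SU(3)$, $SL(3,\mathbb H)/Sp(3)$ and $E_{6(-26)}/F_4$.

Consider the subspace
$$\mathfrak b=\{Y\in\mathfrak a:w_0Y=-Y\},$$
which contains $\rho$. Its dimension is the number of orbits of the involution $-w_0$ on the simple roots. Hence $X$ is exceptional exactly when $\dim\mathfrak b=1$.

**Theorem 10.** *The following are equivalent.*

1. *$X$ is not exceptional.*
2. *Every isotropic $f\in\mathcal B$ differs by a constant from an element of $\bigcap_{p>2}L^p(X)$.*

*In that case, if $f=\Phi(|\cdot|)\in\mathcal B$, then $\Phi$ has a limit $\Phi_\infty$ at infinity, the measure of $f-\Phi_\infty$ is carried by $i\mathfrak a/W$, and*
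$$
|\Phi(r)-\Phi_\infty|\le C\|f\|_{\mathcal B}(1+r)^Ne^{-|\rho|r},\tag{4}
$$
*where $C$ depends only on $X$.*

The proof uses convexity. Spherical functions have exponents that are linear on the chamber, whereas the exponent $-a|Y|$ of an isotropic function is strictly concave across rays. The difficulty is to exclude cancellation in the complex measure $\sigma_f$. For this we use an elementary fact.

**Lemma 11.** *Let $R>0$. If a finite complex measure $\omega$ on $[0,1]$ satisfies $\int t^jd\omega(t)=O(R^j)$, then it vanishes on $(R,1]$.*

**Proof.** The Cauchy transform of $\omega$ equals $\sum_jz^{-j-1}\int t^jd\omega$ for $|z|>1$, so it extends holomorphically to $|z|>R$. Apply Stieltjes inversion. ∎

The next lemma is related to the self-improving estimates of Cowling et al. (1988) and Cowling (2022). Here the hypothesis concerns a single coefficient, which need not be PD.

**Lemma 12.** *Let $\mu\in\mathfrak b\cap\overline{\mathfrak a^+}$, and let $f\in\mathcal B$ satisfy $|f(Y)|\le Ce^{\langle\mu-\rho,Y\rangle}$ on $\overline{\mathfrak a^+}$. For every $\lambda\in\operatorname{supp}\sigma_f$:*

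1. *$|\operatorname{Re}\lambda|\le|\mu|$;*
2. *if $\operatorname{Re}\lambda\in\mathfrak a^+$, then $\langle\operatorname{Re}\lambda,Y\rangle\le\langle\mu,Y\rangle$ for all $Y\in\mathfrak a^+$.*

**Proof.** By (S1), $|f|\le C\varphi_\mu$. Fix $g\in G$. We have $\varphi_\mu(g^{-1})=\varphi_\mu(g)$ because $\mu\in\mathfrak b$, and $\varphi_\lambda(g^{-1})=\overline{\varphi_\lambda(g)}$ for $\lambda\in\Lambda$. Applying the product formula $2j$ times, alternately with $g$ and $g^{-1}$, gives
$$
\Big|\int_\Lambda|\varphi_\lambda(g)|^{2j}\varphi_\lambda(x)\,d\sigma_f(\lambda)\Big|\le C\varphi_\mu(g)^{2j}\varphi_\mu(x).
$$
Let $E=\{\lambda\in\Lambda:|\varphi_\lambda(g)|>\varphi_\mu(g)\}$. Apply Lemma 11 to the image of $\varphi_\lambda(x)\,d\sigma_f(\lambda)$ under $\lambda\mapsto|\varphi_\lambda(g)|^2$. It shows that $\int_E\varphi_\lambda(x)\,d\sigma_f=0$ for every $x$. By uniqueness in (S5), $\sigma_f$ vanishes on the open set $E$. Therefore
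$$
|\varphi_\lambda|\le\varphi_\mu\qquad(\lambda\in\operatorname{supp}\sigma_f).\tag{5}
$$
Part 2 follows from (5), the limit in (S2) and the upper bound in (S1).

For part 1, choose a smooth $H$-invariant $\psi$, supported in the unit ball, with $\hat\psi(-\lambda)\ne0$. Let $Y\in\mathfrak a$ be a unit vector and $t>0$. By (S4), there is $u_t$ supported in $\{|x|\le t+1\}$ with
$$\hat u_t(\zeta)=\hat\psi(\zeta)\sum_we^{-t\langle w\zeta,Y\rangle},\qquad\|u_t\|_2\le|W|\|\psi\|_2.$$
Evaluate at $\zeta=-\lambda$. Then (5), the Cauchy–Schwarz inequality and (S1) give
$$
\Big|\sum_we^{t\langle w\lambda,Y\rangle}\Big|\le C\int_X|u_t|\varphi_\mu\le C(1+t)^Me^{t|\mu|}.
$$
Equal exponents on the left add without cancellation, and a non-zero trigonometric polynomial does not tend to zero. So every exponent has real part at most $|\mu|$. Since $Y$ was arbitrary, part 1 follows. ∎

Decay slower than every exponential needs a separate argument, given in Appendix B.

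**Lemma 13.** *If $X$ is not exceptional and $\Phi(|\cdot|)\in\mathcal B$, then $\Phi(r)=\Phi_\infty+O(e^{-\delta r})$ for some constant $\Phi_\infty$ and some $\delta>0$.*

**Proof of Theorem 10.** Suppose that $X$ is not exceptional. Subtract $\Phi_\infty$ from $f$, and put
$$a=\sup\{b:\Phi(r)=O(e^{-br})\}.$$
Then $a>0$ by Lemma 13. For $0<b<a$ and any unit vector $u$, we have $|f(Y)|\le Ce^{-b\langle u,Y\rangle}$. Thus Lemma 12 applies with $\mu=\rho-bu$ whenever this vector lies in $\mathfrak b\cap\overline{\mathfrak a^+}$.

Assume for a contradiction that $a<|\rho|$. Taking $u=\hat\rho$ and letting $b\uparrow a$ gives
$$|\operatorname{Re}\lambda|\le|\rho|-a\qquad\text{on }\operatorname{supp}\sigma_f.$$
On the other hand, (S1) and (S5) give
$$
|\Phi(r)|=|f(r\hat\rho)|\le C(1+r)^N\exp\Big(r\sup_{\lambda\in\operatorname{supp}\sigma_f}\langle\operatorname{Re}\lambda,\hat\rho\rangle-r|\rho|\Big).
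$$
By the definition of $a$, the supremum is at least $|\rho|-a$. These two facts give points $\lambda_j\in\operatorname{supp}\sigma_f$ with
$$\operatorname{Re}\lambda_j\to\rho-a\hat\rho\in\mathfrak a^+.$$

Since $\dim\mathfrak b\ge2$, there is a unit vector $u\in\mathfrak b$, different from $\hat\rho$, so close to $\hat\rho$ that $u$ and $\rho-au$ lie in $\mathfrak a^+$. Apply part 2 of Lemma 12 to $\lambda_j$, with $\mu=\rho-bu$ and $Y=u$. Letting $j\to\infty$ and $b\uparrow a$ gives
$$\langle\rho-a\hat\rho,u\rangle\le\langle\rho-au,u\rangle.$$
This says that $\langle\hat\rho,u\rangle\ge1$, which is impossible.

Hence $a\ge|\rho|$. Part 1 of Lemma 12, with $\mu=\varepsilon\rho$ and $\varepsilon\downarrow0$, shows that $\operatorname{Re}\lambda=0$ on $\operatorname{supp}\sigma_f$. Therefore $|f|\le\|f\|_{\mathcal B}\varphi_0$. Subtracting the constant at most doubled the norm, so evaluation at $r\hat\rho$ gives (4). Statement 2 follows because $D(Y)\le e^{2|\rho||Y|}$.

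Now suppose that $X$ is exceptional. It suffices to find an isotropic $f\in\mathcal B$ that tends to zero and satisfies $f(x)\ge ce^{-b|x|}$ for some $0<b<|\rho|$. Such an $f$ is not in $L^p$ for $p<2|\rho|/b$. In rank one, $\varphi_{\varepsilon\rho}$ is PD for small $\varepsilon>0$ (Kostant, 1969), and it has these properties by (S1). For root system $A_2$, we construct $f$ in Appendix D. ∎

### 4.3 Exact parameter ranges

The radial part of $\Delta$ is $\Delta_{\mathfrak a}+\sum_{\alpha>0}m_\alpha\coth\langle\alpha,Y\rangle\,\partial_\alpha$. For a $W$-invariant function, $\partial_\alpha f$ vanishes on the wall $\alpha^\perp$, so Taylor's formula removes the singularity of $\coth$ there. Iterating gives, wherever $f$ is smooth on the indicated ball,
$$
|\Delta^kf(Y)|\le C_k\max_{j\le2k}\ \sup_{|Z-Y|\le1}|\nabla_{\mathfrak a}^jf(Z)|.\tag{6}
$$
This yields a sufficient condition with the same critical exponent as (4). It allows singularities at the origin.

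**Proposition 14.** *Let $\Phi$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Suppose there are $\varepsilon>0$ and $b>|\rho|$ such that, for all $j\geq0$,*
$$(\Phi-\Phi(0))^{(j)}(r)=O(r^{\varepsilon-j})\ \ (r\to0),\qquad\Phi^{(j)}(r)=O(e^{-br})\ \ (r\to\infty).$$
*Then $f=\Phi(|\cdot|)\in\mathcal B$.*

**Proof.** Let
$$u_j=(f-\Phi(0))\big(\chi(2^j|x|^2)-\chi(2^{j+1}|x|^2)\big).$$
Estimate (2) applies with $p=2$ and $a_j=C2^{-j(n/4+\varepsilon/2)}$. Hence $\sum_{j\ge0}u_j\in B^{n/2}_{2,1}(X)^H\subset\mathcal B$. The remainder $f-\sum u_j$ is smooth, and its iterated Laplacians are $O(e^{-b|x|})$ by (6). Corollary 4 applies to it. ∎

To reach the endpoint, we need the measure of a wide Gaussian. Put
$$\gamma_T(x)=(4\pi T)^{-\ell/2}e^{-|x|^2/4T},\qquad Q_a(\lambda)=a^2-\langle\rho-\lambda,\rho-\lambda\rangle.$$
The following is proved in Appendix C.

**Lemma 15.** *There is $\delta>0$ such that, for $T\ge1$,*
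$$
\gamma_T=\int_{\mathfrak a}\Big(|W|\frac{e^{-TQ_0(i\xi)}}{\mathbf c(i\xi)}+E_T(\xi)\Big)\varphi_{i\xi}\,d\xi,\qquad\|E_T\|_{L^1(\mathfrak a)}\le Ce^{T(|\rho|^2-\delta)}.
$$

**Corollary 16.** *Let $X$ be non-exceptional, and let $a,\nu,q>0$.*

1. *The Matérn kernel $d^\nu K_\nu(ad)$ has an invariant PD decomposition if and only if $a>|\rho|$, or $a=|\rho|$ and $\nu<(N+1)/2$.*
2. *The kernel $\exp(-ad^q)$ has one if and only if $q>1$, or $q=1$ and $a\ge|\rho|$.*
3. *The rational quadratic kernel $(1+ad^2)^{-q}$ never has one.*

**Proof.** The Matérn profile is comparable to $r^{\nu-1/2}e^{-ar}$ at infinity. So (4) excludes $a<|\rho|$ in part 1. It also proves part 3 and excludes $q<1$ in part 2. The case $q>1$ follows from Proposition 14, and the case $q=1$ is part 1 with $\nu=1/2$. It remains to prove part 1 for $a\ge|\rho|$.

*Reduction.* The Matérn profile is a positive multiple of $\int_0^\infty T^{\nu-1}e^{-a^2T-r^2/4T}dT$. The part with $T\le1$ satisfies Proposition 14. Indeed, it has Gaussian decay with all its derivatives, and for $0<\varepsilon<\min(1,2\nu)$,
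$$|\partial_r^j(e^{-r^2/4T}-1)|\le C_jr^{\varepsilon-j}T^{-\varepsilon/2}.$$
We are left with
$$f_a=\int_1^\infty T^{\beta-1}e^{-a^2T}\gamma_T\,dT,\qquad\beta=\nu+\ell/2>1.$$

For $\operatorname{Re}z>0$, let $h(z)=\int_1^\infty T^{\beta-1}e^{-Tz}dT$. Then $h(z)=\Gamma(\beta)z^{-\beta}+O(1)$, and $h(z)=O(e^{-\operatorname{Re}z})$ for $\operatorname{Re}z\ge1$. For $a>|\rho|$, Lemma 15 gives
$$
f_a=\int_{\mathfrak a}\Big(|W|\frac{h(Q_a(i\xi))}{\mathbf c(i\xi)}+\widetilde E_a(\xi)\Big)\varphi_{i\xi}\,d\xi\in\mathcal B,\tag{7}
$$
where $\widetilde E_a$ converges in $L^1$ as $a\downarrow|\rho|$. Write
$$Q(\xi)=Q_{|\rho|}(i\xi)=|\xi|^2+2i\langle\rho,\xi\rangle,$$
and note that $|Q_a(i\xi)|\ge|Q(\xi)|$.

*Sufficiency at $a=|\rho|$.* Since $\ell\ge2$ and $\beta>1$, the mean of $|Q|^{-\beta}$ on the sphere $|\xi|=r\le1$ is $O(r^{1-2\beta})$. Also $|\mathbf c(i\xi)|^{-1}=O(r^N)$. Thus
$$\int_{|\xi|\le1}|Q(\xi)|^{-\beta}|\mathbf c(i\xi)|^{-1}d\xi\le C\int_0^1r^{N-2\nu}dr.$$
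If $\nu<(N+1)/2$, dominated convergence extends (7) to $a=|\rho|$.

*Necessity at $a=|\rho|$.* Suppose $f_{|\rho|}\in\mathcal B$. By Theorem 10, its measure is carried by $i\mathfrak a/W$. Given a $W$-invariant $F\in C_c^\infty(\mathfrak a\setminus\{0\})$, choose $u$ as in (S4) with $\int_Xu\varphi_{i\xi}=F(\xi)$. Since $0\le f_a\le f_{|\rho|}\le C\varphi_0$, we may integrate (7) against $u$ and let $a\downarrow|\rho|$. This gives
$$\Big|\int F(\xi)\frac{h(Q(\xi))}{\mathbf c(i\xi)}d\xi\Big|\le C\|F\|_\infty.$$
Hence $A(\xi)=\sum_wh(Q(w\xi))/\mathbf c(iw\xi)$ is integrable.

The vector $\rho$ is not proportional to a root, since otherwise $w_0$ would be a reflection and $\dim\mathfrak b=1$. Moreover, $w\rho=\pm\rho$ only for $w=1,w_0$. So the unit sphere of $\rho^\perp$ has a non-empty relatively open subset $U$ whose closure avoids the walls and the hyperplanes $(w\rho)^\perp$ with $w\ne1,w_0$.

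Put $\xi=rv+r^2t\rho/|\rho|^2$, with $v\in U$ and $0\le t\le1$. As $r\to0$, the terms of $A$ with $w\ne1,w_0$ are $O(r^{N-\beta})$. By (S2), for a constant $c'\neq0$,
$$
A(\xi)=c'\varpi(v)\,r^{N-2\beta}\Big[(1+2it)^{-\beta}+(-1)^N(1-2it)^{-\beta}+o(1)\Big],
$$
uniformly in $v$ and $t$. The limit of the bracket is not identically zero, and $d\xi$ is a constant multiple of $r^\ell\,dr\,dv\,dt$. Integrability of $A$ therefore forces $\int_0^1r^{N-2\nu}dr<\infty$, that is, $\nu<(N+1)/2$. ∎

**Example 17.** Consider the real $m\times m$ positive definite matrices of determinant one, with $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. In log-eigenvalue coordinates $\rho_i=(m+1-2i)/4$, so
$$|\rho|^2=m(m^2-1)/48,\qquad N=m(m-1)/2.$$
Corollary 16 applies for $m\ge4$, and its negative statements pass to the full cone by restriction.

On the full cone, Li (2026, Theorem 2) showed that positive definiteness of the Matérn kernel requires $a\ge\sqrt2(m-2)/8$, and that $e^{-d}$ is not PD for $m\ge8$. We obtain the stronger requirement $a\ge\sqrt{m(m^2-1)/48}$ from the weaker assumption of an invariant PD decomposition. In particular, $e^{-d}$ has no such decomposition for any $m\ge4$.

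## 5. Conclusion

We have determined all Besov conditions that guarantee membership in $B_{\mathbb C}(H\backslash G/H)$, for every connected Lie group $G$ and compact subgroup $H$. For functions of the distance on symmetric spaces of non-compact type, we have identified the spaces on which nearly square-integrable decay is also necessary, and found the exact parameter ranges of the standard kernels there. Apart from Proposition 5, our negative results concern decompositions into invariant kernels. They do not exclude decompositions whose two terms break the symmetry.

## Appendix A.

In this appendix we prove Lemma 6.

Let $K\supset H$ be a maximal compact subgroup of $G$, with Haar probability measure $dh$. Choose a $K$-bi-invariant $\psi\in C_c^\infty(G)$ with $\psi\ge0$ and $\psi(e)>0$. Put $\Omega=\operatorname{supp}\psi$ and $\Omega'=\Omega\Omega^{-1}$. Define
$$
u_g(x)=\int_K\psi(g^{-1}hx)\,dh,\qquad\theta(g)=\int_K\mathbf 1_{\Omega'}(g^{-1}hg)\,dh.
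$$
The function $u_g$ is $K$-bi-invariant and supported in $Kg\Omega$.

Left translations commute with $\Delta$, so $|\Delta^ku_g|\le C_kv_g$, where $v_g(x)=\int_K\mathbf 1_\Omega(g^{-1}hx)\,dh$. The norm $\|v_g\|_1$ does not depend on $g$. If $g^{-1}hx$ and $g^{-1}h_0x$ both lie in $\Omega$, then $g^{-1}hh_0^{-1}g\in\Omega'$. Thus $\|v_g\|_\infty\le\theta(g)\le1$, and
$$\|\Delta^ku_g\|_p\le C_k\theta(g)^{1/2}\qquad(2\le p\le\infty).$$
It is therefore enough to find a sequence $g\to\infty$ along which
$$
\|u_g\|_{\mathcal B}\ge c\,\theta(g)^{1/2}.\tag{8}
$$
Normalizing and passing to a subsequence then proves the lemma.

Both sides of (8) are unchanged on dividing $G$ by a compact normal subgroup, which necessarily lies in $K$. So assume that $G$ has no non-trivial compact connected normal subgroup.

If the radical of $G$ is non-trivial, consider the closure $V$ of the last non-trivial term of its derived series. It is a closed connected Abelian normal subgroup of $G$. Its maximal torus is normal in $G$, hence trivial, so $V$ is a non-zero vector group. If the radical is trivial, $G$ is semisimple. This leaves three cases, two of which use the following observation.

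Let $a_1,\dots,a_J$ be smooth and nowhere zero on a ball $U$. Let $S_1,\dots,S_J$ be smooth real functions whose gradients are pairwise distinct at each point of $U$. Then
$$
\liminf_{t\to\infty}\int_U\Big|\sum_ja_j(\xi)e^{itS_j(\xi)}\Big|d\xi>0.\tag{9}
$$
To see this, integrate the sum against $b\,\overline{a_1}e^{-itS_1}$, where $0\le b\in C_c^\infty(U)$ is non-zero. The terms with $j\ne1$ tend to zero by integration by parts.

*Case I: $G$ has a closed normal vector subgroup $V\ne0$.* The group $K$ acts linearly on $V$ by conjugation. Fix $v\ne0$ in $V$. Its orbit is a compact submanifold, of dimension $\kappa$ say, with invariant probability measure $\omega$. Take $g=tv$.

If $g^{-1}hg\in\Omega'$, then $t(h\cdot v-v)$ lies in the compact set $V\cap\Omega'$. Hence $\theta(g)\le Ct^{-\kappa}$.

The restriction of $u_g$ to $V$ is $y\mapsto\int\psi(y-tz)\,d\omega(z)$. With Euclidean Fourier transforms on $V$, it follows that
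$$\|u_g\|_{\mathcal B}\ge c\int|\widehat{\psi|_V}(\xi)|\,|\hat\omega(t\xi)|\,d\xi.$$
By Sard's theorem, $\langle\xi,\cdot\rangle$ is a Morse function on the orbit for almost every $\xi$. Choose a small ball $U$ of such $\xi$, close to $0$, on which $|\widehat{\psi|_V}|\ge c$ and the critical points $z_j(\xi)$ depend smoothly on $\xi$. Stationary phase gives, uniformly on $U$,
$$t^{\kappa/2}\hat\omega(t\xi)=\sum_ja_j(\xi)e^{-it\langle\xi,z_j(\xi)\rangle}+O(t^{-1}),$$
with smooth nowhere vanishing $a_j$. When $\kappa=0$ this holds without a remainder. The phases have the distinct gradients $-z_j(\xi)$. By (9), $\|u_g\|_{\mathcal B}\ge ct^{-\kappa/2}$ for large $t$, which proves (8).

*Case II: $G$ is semisimple with infinite centre.* The centre is closed and discrete, so we can let $g\to\infty$ in it. Then $\|u_g\|_{\mathcal B}\ge u_g(g)=\psi(e)$, which proves (8).

*Case III: $G$ is semisimple with finite centre.* We apply Section 4.1 to $G/K$. Take $g=\exp(tY_0)$ with $Y_0\in\mathfrak a^+$, and let $B=\exp\{Y\in\mathfrak a:|Y|\le1\}$.

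The function $x\mapsto\int_K\mathbf 1_{\Omega'BK}(g^{-1}hx)\,dh$ has integral independent of $g$. It is at least $\theta(g)$ on $KgBK$, whose volume is at least $ce^{2t\langle\rho,Y_0\rangle}$ for large $t$. Thus $\theta(g)\le Ce^{-2t\langle\rho,Y_0\rangle}$.

The product formula, (S4) and (S5) give
$$\|u_g\|_{\mathcal B}=\int_{\mathfrak a}|\hat\psi(i\xi)|\,|\varphi_{i\xi}(g)|\,|\mathbf c(i\xi)|^{-2}d\xi.$$
Restrict this integral to a small closed ball of regular $\xi$ on which $\hat\psi(i\xi)\ne0$, and insert (S3). The phases have the distinct gradients $w^{-1}Y_0$. By (9), $\|u_g\|_{\mathcal B}\ge ce^{-t\langle\rho,Y_0\rangle}$ for large $t$, which proves (8). ∎

## Appendix B.

In this appendix we prove Lemma 13. Step III is a version of the moment argument for local uniqueness of the Radon transform (Strichartz, 1982).

*I: Restriction to two hyperbolic planes.* There are non-proportional roots $\alpha,\alpha'$ such that $\alpha\pm\alpha'$ are not roots. If the root system is reducible or has rank at least three, take two non-adjacent simple roots. In types $B_2$, $BC_2$ and $G_2$, take a longest root and a root orthogonal to it.

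A root vector and its image under the Cartan involution generate a copy of $\mathfrak{sl}_2(\mathbb R)$. The copies attached to $\alpha$ and $\alpha'$ commute. Their joint orbit through $o$ is a totally geodesic product of two hyperbolic planes. It is isometrically embedded, since $X$ is simply connected and non-positively curved. Invariant PD kernels restrict to invariant PD kernels on it, so we may assume that $X$ is this product.

*II: Approximation by a Laplace transform.* In curvature $-1$, the PD spherical functions of the plane at distance $y$ are
$$
\phi_s(y)=\frac{e^{-sy}}{\pi}\int_0^\pi\Big(\sin^2\frac t2+e^{-2y}\cos^2\frac t2\Big)^{-s}dt,\qquad s\in[0,\tfrac12]\cup(\tfrac12+i\mathbb R).
$$
For $\operatorname{Re}s\ge1/4$, (S1) gives $|\phi_s(y)|\le C(1+y)e^{-y/4}$.

For $0\le s\le1/4$, the integrand differs from $\sin^{-2s}(t/2)$ by at most $C\min(t^{-1/2},e^{-2y}t^{-5/2})$. Therefore $\phi_s(y)=c(s)e^{-sy}+O(e^{-y/2})$, uniformly in $s$, with $c(s)$ continuous.

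Insert these estimates in (S5), rescaling for the two curvatures. We obtain a finite complex measure $\omega$, compactly supported in $[0,\infty)^2$, and $\varepsilon>0$, such that
$$
\Phi(r)=\int e^{-r\langle s,u\rangle}d\omega(s)+O(e^{-\varepsilon r})\tag{10}
$$
for every $u=(\cos t,\sin t)$ with $\pi/6<t<\pi/3$.

*III: The measure is rotation invariant near zero.* The left side of (10) does not depend on $u$. Take integer values of $r$, and apply Lemma 11 to the difference of the images of $\omega$ under $s\mapsto e^{-\langle s,u\rangle}$ for two values of $u$. It shows that the image of $\omega$ under $\langle\cdot,u\rangle$, restricted to $[0,\varepsilon)$, does not depend on $u$.

Let $\mathcal E$ be the space of smooth functions on $\mathbb R$ that vanish near $[\varepsilon,\infty)$. For $\eta\in\mathcal E$, the integral $\int\eta(\langle s,u\rangle)\,d\omega$ is independent of $u$. Differentiating in the angle shows that the compactly supported distribution
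$$\tau=(s_1\partial_2-s_2\partial_1)\omega$$
annihilates $\eta(\langle\cdot,u\rangle)$.

Small dilations of $\eta$ remain in $\mathcal E$. So $\tau$ annihilates $\eta(\langle\cdot,Y\rangle)$ for all $Y$ near $u_0=(1,1)/\sqrt2$. Differentiating $j$ times in the direction $u_0^\perp$ shows that it annihilates
$$\langle s,u_0^\perp\rangle^j\,\eta^{(j)}(\langle s,u_0\rangle).$$
Every element of $\mathcal E$ is the $j$th derivative of an element of $\mathcal E$. Thus $\tau$ annihilates the product of $\eta(\langle s,u_0\rangle)$ with any polynomial. Polynomials are dense in $C^\infty(\mathbb R^2)$, so $\tau=0$ on $\{\langle s,u_0\rangle<\varepsilon\}$.

It follows that $\omega$ is rotation invariant on the disc $|s|<\varepsilon$. Since it is carried by a quadrant, its restriction to this disc is concentrated at $0$. On the rest of the quadrant, $\langle s,u_0\rangle\ge\varepsilon/\sqrt2$. Now (10) gives $\Phi(r)=\omega(\{0\})+O(e^{-\varepsilon r/\sqrt2})$. ∎

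## Appendix C.

In this appendix we prove Lemma 15. We use the elementary bound
$$
\int_{\mathfrak a}(1+|Y|)^Me^{b|Y|}\gamma_T(Y)\,dY\le CT^{M'}e^{Tb^2},\tag{11}
$$
valid for $T\ge1$ and bounded $b\ge0$.

For regular $\xi\in\mathfrak a$, define
$$
L_T(\xi)=\sum_w\mathbf c(-iw\xi)\int_{\mathfrak a}\gamma_T(Y)e^{\langle\rho-iw\xi,Y\rangle}dY=\sum_w\mathbf c(-iw\xi)e^{-TQ_0(iw\xi)},
$$
and put
$$E_T(\xi)=\big(\hat\gamma_T(i\xi)-L_T(\xi)\big)|\mathbf c(i\xi)|^{-2}.$$
Once $E_T$ is shown to be integrable, the inversion formula and the substitutions $w\xi\mapsto\xi$ give the identity in the lemma. We bound $E_T$ in two ways.

First, for some small $\delta>0$ and all $Y\in\mathfrak a$,
$$
\Big|\mathbf 1_{\mathfrak a^+}(Y)\varphi_{-i\xi}(Y)D(Y)-\sum_w\mathbf c(-iw\xi)e^{\langle\rho-iw\xi,Y\rangle}\Big|\le C(1+|\mathbf c(i\xi)|)e^{(|\rho|-\delta)|Y|}.
$$
In a narrow closed cone around $\rho$, with $|Y|\ge1$, this follows from (S3) and the formula for $D$. Outside the cone, $\langle\rho,Y\rangle\le(|\rho|-2\delta)|Y|$, and we bound the two terms separately using (S1). Separate bounds also cover $|Y|\le1$. Integrating against $\gamma_T$ and using (11) and (S2), we obtain
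$$
|E_T(\xi)|\le C(1+|\xi|)^MT^Me^{T(|\rho|-\delta)^2}.\tag{12}
$$

Second, (6) gives
$$|\Delta^k\gamma_T(Y)|\le C_k(1+|Y|)^{2k}e^{|Y|/2T}\gamma_T(Y).$$
Integrating by parts, and applying (S1) and (11) with $b=|\rho|+1/(2T)$, we get
$$(|\xi|^2+|\rho|^2)^k|\hat\gamma_T(i\xi)|\le\int_X|\Delta^k\gamma_T|\varphi_0\le C_kT^{M_k}e^{T|\rho|^2}.$$
Also $|L_T(\xi)|\le|W||\mathbf c(i\xi)|e^{T|\rho|^2-|\xi|^2}$. So, for every $k$,
$$
|E_T(\xi)|\le C_k(1+|\xi|)^{-k}T^{M_k}e^{T|\rho|^2}.\tag{13}
$$

Take the geometric mean of (12) and (13) with $k>M+2\ell$, and integrate in $\xi$. The powers of $T$ are absorbed by decreasing the exponential gain. ∎

## Appendix D.

In this appendix we complete the proof of Theorem 10 for root system $A_2$.

Here $\ell=2$ and $\rho$ is proportional to a root. Let $v$ be a unit vector orthogonal to $\rho$. There is $s_0>0$ such that
$$
s\hat\rho+i\eta v\in\Lambda\qquad(0\le s\le s_0,\ \eta\in\mathbb R).\tag{14}
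$$
Indeed, a Weyl group element moves $\hat\rho$ to the direction of a simple root. The corresponding Levi subgroup has semisimple rank one, so it has a spherical complementary series (Kostant, 1969). Twisting this series by unitary characters of the split centre and inducing unitarily gives the spherical functions in (14), by induction in stages.

Choose $0<a<|\rho|$ with $|\rho|-a\le s_0$ and $a^2>|\rho|^2-\delta$, where $\delta$ is as in Lemma 15. Define
$$f=\int_1^\infty e^{-a^2T}\gamma_T\,dT.$$
This function is isotropic, positive and continuous, and it tends to zero at infinity. For large $r=|x|$, restricting the integral to $[r/2a,\,r/2a+1]$ gives $f(x)\ge cr^{-1}e^{-ar}$. It remains to prove that $f\in\mathcal B$.

The term $E_T$ in Lemma 15 contributes an element of $\mathcal B$, by the choice of $a$. In the main term, fix $x$ and write $\lambda=z\hat\rho+i\eta v$, so that
$$Q_a(\lambda)=a^2+\eta^2-(|\rho|-z)^2.$$
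On the strip $0\le\operatorname{Re}z\le|\rho|$, the function $\varphi_\lambda(x)/\mathbf c(\lambda)$ is holomorphic in $z$ and polynomially bounded. The factor $e^{-TQ_a(\lambda)}$ has Gaussian decay in $\operatorname{Im}z$ and $\eta$. For each $T$ we can therefore move the contour from $\operatorname{Re}z=0$ to $\operatorname{Re}z=|\rho|$.

On the new line, $Q_a=a^2+\eta^2+(\operatorname{Im}z)^2$, so the integral over $T$ converges absolutely. Up to a constant factor, the main term of $f(x)$ is
$$\int_{\mathbb R}\int_{\operatorname{Re}z=|\rho|}\frac{e^{-Q_a(\lambda)}}{Q_a(\lambda)}\frac{\varphi_\lambda(x)}{\mathbf c(\lambda)}\,dz\,d\eta.$$

Now move the inner contour back. Put $\eta_0=\sqrt{|\rho|^2-a^2}$. For $|\eta|>\eta_0$ no pole is crossed. For $|\eta|<\eta_0$ we cross one simple pole, at
$$z=s(\eta)=|\rho|-\sqrt{a^2+\eta^2}\in(0,s_0].$$
With $\lambda(\eta)=s(\eta)\hat\rho+i\eta v$, the main term is thus a fixed linear combination of
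$$
\int_{\mathfrak a}\frac{e^{-Q_a(i\xi)}}{Q_a(i\xi)\mathbf c(i\xi)}\varphi_{i\xi}(x)\,d\xi
\qquad\text{and}\qquad
\int_{-\eta_0}^{\eta_0}\frac{\varphi_{\lambda(\eta)}(x)}{\mathbf c(\lambda(\eta))\sqrt{a^2+\eta^2}}\,d\eta.
$$

The second integral lies in $\mathcal B$ by (14). In the first, the map
$$\xi\mapsto Q_a(i\xi)=|\xi|^2-\eta_0^2+2i\langle\rho,\xi\rangle$$
vanishes only at $\pm\eta_0v$, where its real differential is invertible. Its reciprocal is therefore locally integrable on the plane, and the Gaussian factor gives integrability at infinity. So the first integral also lies in $\mathcal B$, and $f\in\mathcal B$. ∎
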